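\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\caff}{\overline{\operatorname{aff}}\,}

\title{\textsf{Projections of Opial Sequences:\\ A Proof Without Subsequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arakcheev and Bauschke proved that if the distance from a sequence in a
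Hilbert space to each point of a closed affine subspace converges, then the
projections of the sequence onto that subspace converge weakly to the
asymptotic center. We prove this directly from the definitions by expanding
one square. The proof uses no subsequences, no weak compactness, and no
auxiliary lemma. The other three theorems of their paper, as well as
Opial's Lemma, are recovered as corollaries.
\end{abstract}

{\small\noindent
\textbf{2020 Mathematics Subject Classification:}
Primary 47H09, 47J26; Secondary 46C05, 90C25.

\noindent
\textbf{Keywords:} affine subspace, asymptotic center, Opial sequence,
projection, weak convergence.}

\section{Introduction}

We work in a fixed
\begin{equation}
\text{real Hilbert space $X$, whose inner product and norm are written
$\scal{\cdot}{\cdot}$ and $\|\cdot\|$.}
\end{equation}
For many iterative methods, one can show that the distance from the iterates
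to any given solution has a limit. Arakcheev and Bauschke \cite{AB} gave this
property a name:

\begin{definition}[Opial sequence]
A sequence $(x_n)_\nnn$ in $X$ is \emph{Opial with respect to} a nonempty
set $C\subseteq X$ if $(\|x_n-c\|)_\nnn$ converges in $\RR$ for every
$c\in C$.
\end{definition}

The name refers to \emph{Opial's Lemma}, which originates in \cite{Opial}:
such a sequence has a weak limit in $C$ provided that none of its weak
cluster points lies outside $C$. Without this proviso the sequence need not
converge weakly, but one can still study its projections. The candidate for
their limit is due to Edelstein \cite{Edel}:

\begin{definition}[asymptotic center]
\label{d:ac}
For a bounded sequence $(x_n)_\nnn$ in $X$ and a nonempty closed convex set
$C\subseteq X$, the \emph{asymptotic center} $A_C(x_\NN)$ is the unique
minimizer of $c\mapsto\varlimsup_n\|x_n-c\|$ over $C$.
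\end{definition}

Opial sequences are bounded, so this definition applies to them. The final
theorem of \cite{AB}, Theorem~3.12, states that
\begin{equation}
\label{e:main}
\text{$(x_n)_\nnn$ is Opial with respect to a closed affine subspace $C$}
\quad\Rightarrow\quad P_Cx_n\weakly A_C(x_\NN).
\end{equation}
We regard \eqref{e:main} as the main theorem of that paper, because the other
three theorems there follow quickly from it.

The proof of \eqref{e:main} in \cite{AB} starts from two weak cluster points
of $(P_Cx_n)_\nnn$. It lifts them to weak cluster points of $(x_n)_\nnn$,
using weak compactness and the weak continuity of $P_C$, and shows that they
agree by an orthogonality theorem \cite[Theorem~2.2]{AB}. Two more results
then identify the limit: the invariance of the asymptotic center under
passage to a subsequence \cite[Lemma~3.2]{AB}, and a formula for the
asymptotic center of a weakly convergent sequence \cite[Fact~3.3(iii)]{AB}.

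\emph{Our aim is to show that all of these steps can be dropped:
\eqref{e:main} is the first-order optimality condition for the minimization
problem that defines $A_C(x_\NN)$.}

The closest earlier work that we know of is the following.
\begin{itemize}
\item Subtracting two squared distances to obtain a convergent inner product
is classical. It is used in \cite[Theorem~2.2]{AB} and, for Fej\'er monotone
and quasi-Fej\'er sequences, in \cite[Theorem~6.2.2(ii)]{Thesis} and
\cite[Section~3]{Comb}.
\item Moving a minimizer along a line is the textbook way to prove
orthogonality in the projection theorem. The same device relates Lim's
$\Delta$-convergence \cite{Lim} to weak convergence; see Devillanova,
Solimini, and Tintarev \cite[Example~4.5 and Theorem~5.5]{DST}. For $C=X$,
\eqref{e:main} is an instance of the known fact that $\Delta$-limits of
bounded sequences in Hilbert space are weak limits.
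\item Bauschke and Moursi \cite[Proposition~5.4]{BM} show that if
$(\scal{x_n}{c})_\nnn$ converges for all $c$ in some set, then the
projections of $x_n$ onto the closed span of that set converge weakly. This
gives a second route to \eqref{e:main}, in which one first proves that a weak
limit exists and must then identify it. Below, the limit is known from the
start, so no existence result for weak limits is needed.
\item Wihler \cite[Lemma~3.2]{Wihler} shows, in Banach spaces with Opial's
property, that a weak cluster point at which the limiting distance exists
minimizes that distance. Like \cite{AB}, he argues from cluster points to
minimizers, whereas we start from the minimizer.
\end{itemize}
Thus neither the results nor the individual devices are new. Our contribution
is the observation that the first two devices suffice to prove \eqref{e:main}.

The next table locates the results of \cite{AB} that we reprove. Its last two
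columns record whether the proof relies on weak compactness.

\begin{center}\small
\begin{tabular}{lllcc}
\toprule
Result in \cite{AB} & Subject & Proved here in & In \cite{AB} & Here\\
\midrule
Theorem 3.12 & projections, $C$ affine & Theorem~\ref{t:main} & yes & no\\
Proposition 2.8 & passing to $\caff C$ & Proposition~\ref{p:aff} & no & no\\
Theorem 2.2 & weak cluster points & Corollary~\ref{c:all}(i) & no & no\\
Corollary 2.3 & Opial's Lemma & Corollary~\ref{c:all}(ii) & yes & yes\\
Theorem 3.5 & projections, $d_C(x_n)\to0$ & Corollary~\ref{c:all}(iii) & yes & no\\
Theorem 2.13 & the case $C=X$ & Corollary~\ref{c:X} & yes & no\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{s:main} contains the proof of \eqref{e:main}, and
Section~\ref{s:cons} its consequences. As in \cite{BC}, we write $P_C$ for
the projector onto $C$, $d_C$ for the distance to $C$, and $\caff C$ for the
closed affine hull. Affine subspaces are nonempty, and a weak cluster point
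is the weak limit of a subsequence.

\section{Opial sequences and projections onto affine subspaces}
\label{s:main}

\begin{theorem}[Arakcheev--Bauschke]
\label{t:main}
If $C$ is a closed affine subspace of $X$ and $(x_n)_\nnn$ is Opial with
respect to $C$, then $P_Cx_n\weakly A_C(x_\NN)$.
\end{theorem}

\begin{proof}
Translate the sequence and $C$ so that $A_C(x_\NN)=0$; then $C$ is a linear
subspace. Fix $c\in C$. For every $t\in\RR$,
\begin{equation}
\label{e:key}
\|x_n-tc\|^2-\|x_n\|^2=t^2\|c\|^2-2t\scal{x_n}{c}.
\end{equation}
The left side converges because $tc$ and $0$ lie in $C$, and its limit is
nonnegative because $0$ is the asymptotic center. Hence
$\lambda:=\lim_n\scal{x_n}{c}$ exists, and $2t\lambda\le t^2\|c\|^2$ for all
$t\in\RR$. Dividing by $t$ and letting $t\to0$ from either side gives
$\lambda=0$. For any $x\in X$, the choice $c=P_Cx$ now yields
$\scal{P_Cx_n}{x}=\scal{x_n}{P_Cx}\to0$.
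\end{proof}

\begin{remark}[what the proof uses]
Apart from the two definitions, we used only that the projector onto a closed
linear subspace satisfies $\scal{P_Cu}{v}=\scal{u}{P_Cv}$; both sides equal
$\scal{P_Cu}{P_Cv}$.

The existence of $A_C(x_\NN)$ is presupposed by the statement of the theorem,
here as in \cite{AB}. It conceals no compactness argument, as the standard
proof shows. In the setting of Definition~\ref{d:ac}, put
$f(c):=\varlimsup_n\|x_n-c\|^2$ and $\mu:=\inf_Cf$. For $c,d\in C$, the
parallelogram law gives
\[
\tfrac14\|c-d\|^2
\le\tfrac12f(c)+\tfrac12f(d)-f\big(\tfrac{c+d}{2}\big)
\le\tfrac12f(c)+\tfrac12f(d)-\mu .
\]
So there is at most one minimizer, and every minimizing sequence is Cauchy.
Its limit lies in $C$ and is a minimizer because $\sqrt f$ is $1$-Lipschitz.
For a constant sequence, this is the usual construction of $P_C$.
\end{remark}

\begin{remark}[the role of the affine assumption]
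That $C$ is affine gave us both signs of $t$ in \eqref{e:key}, and the
symmetry of $P_C$. The assumption cannot be weakened to convexity: see
\cite[Example~3.13(ii)]{AB}, where $(P_Cx_n)_\nnn$ has no weak limit.
\end{remark}

\section{Weak convergence for general Opial sets}
\label{s:cons}

Nothing in this section is needed for Theorem~\ref{t:main}. We first use
\eqref{e:key}, which holds for every $c\in X$, to replace an arbitrary set by
an affine one.

\begin{proposition}
\label{p:aff}
A sequence $(x_n)_\nnn$ that is Opial with respect to a nonempty set
$C\subseteq X$ is Opial with respect to $\caff C$.
\end{proposition}

\begin{proof}
Translate so that $0\in C$; then $(\|x_n\|)_\nnn$ converges. By \eqref{e:key}
with $t=1$,
\[
Y:=\big\{y\in X\bigm|(\|x_n-y\|)_\nnn\text{ converges}\big\}
=\big\{y\in X\bigm|(\scal{x_n}{y})_\nnn\text{ converges}\big\}.
\]
Thus $Y$ is a linear subspace containing $C$. If $y_m\in Y$ and $y_m\to y$,
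then $\scal{x_n}{y_m}\to\scal{x_n}{y}$ uniformly in $n$, because $(x_n)_\nnn$
is bounded. A uniform limit of convergent real sequences is convergent, so
$y\in Y$. Hence $Y$ is closed and contains $\caff C$.
\end{proof}

\begin{corollary}
\label{c:all}
Suppose that $(x_n)_\nnn$ is Opial with respect to a nonempty set
$C\subseteq X$, and write $\mathcal W$ for its set of weak cluster points.
\begin{enumerate}[\upshape(i)]
\item We have $\mathcal W-\mathcal W\subseteq(C-C)^\perp$.
\item \textup{(Opial's Lemma)} The sequence has a weak limit in $C$ if and
only if $\mathcal W\subseteq C$.
\item If $C$ is closed and convex and $d_C(x_n)\to0$, then
$P_Cx_n\weakly A_C(x_\NN)=A_C(P_Cx_\NN)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Set $D:=\caff C$ and translate so that $A_D(x_\NN)=0$. Then $D$ is a linear
subspace, and $P_Dx_n\weakly0$ by Proposition~\ref{p:aff} and
Theorem~\ref{t:main}. Hence $\scal{x_n}{y}=\scal{P_Dx_n}{y}\to0$ for every
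$y\in D$, and so $\mathcal W\subseteq D^\perp$.

(i): We have $\mathcal W-\mathcal W\subseteq D^\perp$ and $C-C\subseteq D$.

(ii): Suppose that $\mathcal W\subseteq C$. Then
$\mathcal W\subseteq D\cap D^\perp=\{0\}$. A bounded sequence in $X$ with at
most one weak cluster point converges weakly \cite[Lemma~2.46]{BC}, and its
limit belongs to $\mathcal W\subseteq C$. The converse is immediate.

(iii): Since $\|x_n-P_Dx_n\|\le\|x_n-P_Cx_n\|\to0$, we have
$P_Cx_n-P_Dx_n\to0$ and thus $P_Cx_n\weakly0$. Closed convex sets are weakly
closed \cite[Theorem~3.34]{BC}, so $0\in C$. The point $0$ minimizes
$\varlimsup_n\|x_n-\cdot\|=\varlimsup_n\|P_Cx_n-\cdot\|$ over $D$, and
therefore over $C$. Hence $A_C(x_\NN)=A_C(P_Cx_\NN)=0$.
\end{proof}

\begin{corollary}
\label{c:X}
A sequence $(x_n)_\nnn$ is Opial with respect to $X$ if and only if it has a
weak limit and $(\|x_n\|)_\nnn$ converges.
\end{corollary}

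\begin{proof}
``$\Rightarrow$'': Apply Theorem~\ref{t:main} with $C=X$, and the Opial
property at the point $0$. ``$\Leftarrow$'': Use \eqref{e:key} with $t=1$.
\end{proof}

\begin{remark}
If only Corollary~\ref{c:all}(i) or (ii) is wanted, then the classical
comparison of two cluster points already takes just a few lines, and we claim
no improvement on it.

Part~(ii) is the only place where we used weak compactness. This use cannot
be avoided, because Opial's Lemma itself implies that every bounded sequence
has a weak cluster point. Indeed, a bounded sequence has a subsequence whose
norms converge, and that subsequence is Opial with respect to $\{0\}$. If it
had no weak cluster point, then the hypothesis $\mathcal W\subseteq\{0\}$
would hold vacuously and the lemma would produce a weak limit, a
contradiction.
\end{remark}

\end{document}
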